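# Oja's Algorithm Along a Random Walk: Spectral Decomposition of Reversible Chains Without Split Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oja's algorithm can estimate eigenvectors of a finite reversible Markov chain from the transitions of one trajectory, or from independent transitions (*split sampling*). General bounds for the first scheme are worse by a factor of the relaxation time. This paper shows that the factor is replaced by an additive hitting time if each transition is used to average the estimate across the edge just traversed. We consider the orthonormalized algorithm with this update, a tuned constant gain, and a Gaussian initial condition. For fixed $k$, accuracy and relative eigenvalue gap, the $k$ slowest modes are obtained from a stationary trajectory of length $1/(\pi_{\min}\gamma_{k+1})+t_{\rm hit}$, up to logarithmic factors. Here $\pi_{\min}$ is the least stationary probability, $\gamma_{k+1}$ is the $(k+1)$st smallest eigenvalue of $I-P$, and $t_{\rm hit}$ is the maximal mean hitting time. For gains up to $\pi_{\min}$, the algorithm needs the first term on every chain, even with split sampling. On some chains, every estimator based on one trajectory needs the second. Applications are given to gossip averaging, graph clustering, and risk-sensitive cost.

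*Key words:* Oja's algorithm, stochastic approximation, reversible Markov chains, hitting times, products of random matrices, gossip algorithms.

## 1 Introduction

The slow eigenvectors of a reversible Markov chain reveal its clusters, and the leading eigenvector of a tilted transition matrix governs its risk-sensitive cost. Borkar and Meyn [3] compute these vectors by applying Oja's algorithm [13] to sampled transitions. In their *Markovian* algorithm the transitions are consecutive steps of one trajectory. In *split sampling* they are independent, which requires the ability to draw from the stationary law $\pi$. They propose the second scheme as a remedy for slow mixing, and find it much faster in experiments. The issue matters because the chains worth decomposing are those that mix slowly.

Later analyses also pay for slow mixing. The algorithms of [5,16] discard enough data to make the remaining samples nearly independent. Kumar and Sarkar [10] use all $n$ samples. For the top eigenvector of a covariance matrix they obtain a squared error with leading term of order

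$$\frac{\nu\, t_{\rm rel}}{\Delta^2 n}, \tag{1}$$

where $\nu$ bounds the matrix variance, $\Delta$ is the eigenvalue gap, and $t_{\rm rel}$ is the relaxation time. This is $t_{\rm rel}$ times the rate for independent data [9]. Their gain must be so small that the product of the updates over a mixing time is close to the identity.

The setting of [3] is special: the chain that produces the data is the chain being decomposed, and each sample concerns only its current position. We ask how much split sampling can gain in this setting.

The answer is that it gains at most an additive hitting time, up to logarithms and for fixed $k$, accuracy and relative gap, provided the samples are used as follows. On observing a transition from $x$ to $y$, two rows of the $N\times k$ estimate $G$ are updated simultaneously:

$$G_x\leftarrow G_x+\frac{a}{2\pi(x)}(G_y-G_x),\qquad G_y\leftarrow G_y+\frac{a}{2\pi(y)}(G_x-G_y). \tag{2}$$

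For example, let $0=\gamma_1<\gamma_2<\gamma_3\le\cdots$ be the eigenvalues of $I-P$, and take $k=2$, which gives the first spectral cut. With a suitable gain, and $n$ above an explicit threshold, the mean-square error along one stationary trajectory is at most of order

$$\frac{\gamma_3\log^2(Nn)}{\pi_{\min}\Delta^2 n},\qquad \Delta=\gamma_3-\gamma_2. \tag{3}$$

For a balanced queue with $N$ states this is $N^3/n$ up to logarithms, while the expression (1) is of order $N^7/n$.

For independent edges, pairwise updates are familiar from gossip algorithms [4], and they have been used for clustering and eigenvector computation [2,12]. In asynchronous Q-learning the mixing time is known to enter only additively [11]. Hitting times appear in bounds for Q-learning [14] and for finite-sum optimization [7]. Those results concern contractions or minimization. An eigenvector algorithm must instead separate nearby decay rates of a non-commuting matrix product, so these rates are needed with small *relative* error. We obtain them for gains at which the product over a mixing time may be far from the identity.

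Section 2 contains the algorithm, the main result and its proof. Graph clustering and gossip are treated in Section 3. Section 4 specializes to the spectrum of a Markov chain, with lower bounds and a version that does not require knowledge of $\pi$. Risk-sensitive cost is considered in Section 5, a queueing example in Section 6, and open questions in Section 7.

## 2 Markovian Sampling & Oja's Algorithm

Let $P$ be a transition matrix on $\mathsf X=\{1,\dots,N\}$, $N\ge2$. It is assumed throughout that $P$ is irreducible, reversible with respect to $\pi$, and lazy: $P(x,x)\ge\frac12$ for all $x$. Write $\Pi=\operatorname{diag}(\pi)$, $w=\Pi P$, and

$$\mathcal D(f)=\tfrac12\sum_{x,y}w_{xy}|f(x)-f(y)|^2,\qquad t_{\rm hit}=\max_{x,y}\mathsf E_x[\tau_y],$$

where $\tau_y$ is the hitting time of $y$.

The eigenvector problems of [3] all concern a matrix of the form

$$H=U+\Xi^{-1}(\Pi-w), \tag{4}$$

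with $\Xi=\operatorname{diag}(\xi)>0$ and $U\ge0$ diagonal. Laziness costs no generality. Inserting idle steps by coin tossing replaces $P$ by $(I+P)/2$, and if $U$ is halved then so is $H$.

The matrix $H$ is self-adjoint on $\mathcal H=\mathbb C^N$ with inner product $\langle f,g\rangle=\sum_i\xi_i\overline{f(i)}g(i)$. Norms and angles refer to this inner product. Let $0\le\gamma_1\le\dots\le\gamma_N$ be the eigenvalues of $H$, with real orthonormal eigenvectors $v_j$. Fix $1\le k<N$ and put

$$\Delta=\gamma_{k+1}-\gamma_k,\qquad \Gamma_j=\gamma_1+\dots+\gamma_j,\qquad \mathcal M_k=\operatorname{span}(v_1,\dots,v_k).$$

To a pair of states we associate the self-adjoint matrices

$$\widehat H_{xy}=U+\tfrac12\Xi^{-1}(e_x-e_y)(e_x-e_y)^{\rm T},\qquad A_{xy}=I-a\widehat H_{xy}, \tag{5}$$

where $a>0$ is the gain. Note that $\sum w_{xy}\widehat H_{xy}=H$. The algorithm is

$$G(t+1)=A(t)G(t). \tag{6}$$

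Under *Markovian sampling*, $A(t)=A_{X(t)X(t+1)}$ for a stationary chain $\boldsymbol X$ with transition matrix $P$. Under *split sampling* the pairs are i.i.d. with law $w$. The $N\times k$ matrix $\Xi^{1/2}G(0)$ has i.i.d. $N(0,1)$ entries, independent of the data.

Orthonormalizing the columns after each step gives Oja's algorithm in the form of [13]. This does not change their span, so it is omitted. The sample (5) differs from the one used in [3]: it is symmetrized, and a diagonal term of mean zero is added. Section 6 shows the purpose of this change.

Let $d$ denote the sine of the largest principal angle, a metric on $k$-dimensional subspaces. We set $\operatorname{err}(n)=d(\operatorname{span}G(n),\mathcal M_k)^2$, or $1$ if $G(n)$ has deficient rank. The two sampling schemes enter the main result through one parameter:

$$S=\begin{cases}\xi_{\min}^{-1}+\|U\| & \text{split sampling,}\\ \xi_{\min}^{-1}+(\gamma_{k+1}+\|U\|)\,t_{\rm hit} & \text{Markovian sampling.}\end{cases} \tag{7}$$

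In both cases $0\le\widehat H_{xy}\le SI$, and hence $\gamma_N\le S$. Write $\Phi_{s,t}=A(t-1)\cdots A(s)$. The norm of the exterior power $\wedge^j\Phi_{s,t}$ is the product of the $j$ largest singular values of $\Phi_{s,t}$.

**Proposition 2.1** *The following hold for the algorithm (6) under either sampling scheme.*

(i) Contraction: *If $aS\le\frac12$, then for $1\le j\le k+1$, $m\ge0$ and $q>1$,*

$$\mathsf E\|{\wedge^j}\Phi_{0,m}\|^{2q}\le N^j\exp\big(-2qam\Gamma_j+210\,q^2a^2m\,jS\,\Gamma_j\big). \tag{8}$$

(ii) Convergence: *There is an absolute constant $C$ with the following property. Suppose that $\Delta>0$, $\ell\ge\log(Nn)$, and*

$$n\ge Ck^3\ell^3\,\frac{\gamma_{k+1}S}{\Delta^2}. \tag{9}$$

*Then, with the gain $a=6\ell/(n\Delta)$,*

$$\mathsf E[\operatorname{err}(n)]\le C\Big(k^2\ell^2\,\frac{\gamma_kS}{\Delta^2n}+e^{-\ell}\Big). \tag{10}$$

The proof follows moments of the product conditioned on the current state. Combining such a transfer operator with complex interpolation is an idea of Garg, Lee, Song and Srivastava [8]. Treating the whole product as one step of the power method follows [9]. The new ingredients are Lemmas 2.2 and 2.3, which control the transfer operator without perturbing around $P$.

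### 2.1 A comparison inequality

Let $(X,Y)$ have law $w$. For an operator $B$ on $\mathcal H$, let $B^{(p)}$ be the sum of its $p$ copies acting on the separate factors of $\mathcal H^{\otimes p}$. For functions $x\mapsto V_x$ from $\mathsf X$ to $\mathcal H^{\otimes p}$, define

$$\langle V,V'\rangle=\mathsf E\langle V_X,V'_X\rangle,\quad \mathcal B(V)=\mathsf E\langle V_X,\widehat H_{XY}^{(p)}V_X\rangle,\quad \mathcal W(V)=\tfrac12\mathsf E\|V_X-V_Y\|^2.$$

Vectors are identified with constant functions.

The form $\mathcal B$ sees the variation of $V_x$ only across the edges at $x$. The next lemma shows that, together with $\mathcal W$, this is enough to recover the lower part of the spectrum of $H$. Let $R=\min(H,\gamma_{k+1})$, defined by the functional calculus.

**Lemma 2.2** *With $S$ as defined for Markovian sampling,*

$$\langle V,R^{(p)}V\rangle^{1/2}\le\sqrt{\mathcal B(V)}+\sqrt{2pS\,\mathcal W(V)}. \tag{11}$$

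**Proof** We first recall that for any scalar function $h$ and any state $i$,

$$\sum_x\pi(x)|h(x)-h(i)|^2\le t_{\rm hit}\,\mathcal D(h). \tag{12}$$

Indeed, let $P_i$ be the restriction of $P$ to $\mathsf X\setminus\{i\}$. The non-negative matrix $(I-P_i)^{-1}$ has row sums $\mathsf E_x[\tau_i]\le t_{\rm hit}$. Hence $I-P_i\ge t_{\rm hit}^{-1}I$ in $L^2(\pi)$, which gives (12).

Suppose that $p=1$, and define $f\in\mathcal H$ by $f(i)=V_i(i)$. Apply (12) to $x\mapsto V_x(i)$, multiply by $\xi_i$, and sum over $i$:

$$\|V-f\|^2\le t_{\rm hit}\mathcal W(V).$$

The vector $V_X-f$ vanishes at $X$, and its value at $Y$ is $V_X(Y)-V_Y(Y)$. Consequently,

$$\mathcal B(V-f)=\|U^{1/2}(V-f)\|^2+\tfrac12\mathsf E|V_X(Y)-V_Y(Y)|^2\le\big(\|U\|t_{\rm hit}+\xi_{\min}^{-1}\big)\mathcal W(V).$$

Now $\sqrt{\mathcal B}$ is a seminorm, and $\mathcal B(f)=\langle f,Hf\rangle\ge\langle f,Rf\rangle$. Therefore

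$$\begin{aligned}\|R^{1/2}V\|&\le\sqrt{\mathcal B(f)}+\sqrt{\gamma_{k+1}}\,\|V-f\|\\&\le\sqrt{\mathcal B(V)}+\sqrt{\mathcal B(V-f)}+\sqrt{\gamma_{k+1}t_{\rm hit}\mathcal W(V)}.\end{aligned}$$

The last two terms sum to at most $\sqrt{2S\mathcal W(V)}$.

For general $p$, single out one tensor factor, expand in an orthonormal basis of the others, and apply the case $p=1$ to each coefficient. Minkowski's inequality, over the coefficients and the $p$ choices of factor, gives (11). ∎

### 2.2 The transfer operator

Given contractions $F_{xy}$ on $\mathcal H^{\otimes p}$, define for Markovian sampling

$$(TV)_y=\mathsf E[F_{XY}V_X\mid Y=y].$$

For split sampling we consider only constant $V$, and set $TV=\mathsf E[F_{XY}]V$. In both cases, for constant $V$ and $V'$,

$$\mathsf E\langle V',F(m-1)\cdots F(0)V\rangle=\langle V',T^mV\rangle,$$

where $F(t)$ corresponds to the pair sampled at time $t$. Introduce the non-negative quantities

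$$\mathcal I(V)=\mathsf E\|F_{XY}V_X-(TV)_Y\|^2,\qquad \mathcal J(V)=\|V\|^2-\mathsf E\|F_{XY}V_X\|^2.$$

Orthogonality gives

$$\|V\|^2-\|TV\|^2=\mathcal I(V)+\mathcal J(V). \tag{13}$$

Under Markovian sampling we also have

$$\mathcal I(V)\ge\tfrac12\mathsf E\|F_{XY}V_X-F_{YY}V_Y\|^2. \tag{14}$$

To see this, condition on $Y=y$. By laziness, $Z=F_{Xy}V_X$ equals $z_0=F_{yy}V_y$ with probability at least $\frac12$. If $Z'$ is an independent copy, the variance of $Z$ is $\frac12\mathsf E\|Z-Z'\|^2\ge\mathsf P\{Z'=z_0\}\,\mathsf E\|Z-z_0\|^2$.

**Lemma 2.3** *Suppose that $aS\le\frac12$. Let $z\in\mathbb C$ have real part $q>0$, and let $F_{xy}=A_{xy}^{z_1}\otimes\dots\otimes A_{xy}^{z_p}$ with each $z_r\in\{z,\bar z\}$. Suppose that $\langle V,R^{(p)}V\rangle\ge\Gamma\|V\|^2$ for some $\Gamma\ge0$. Then, with $s=|z|apS$,*

$$\|TV\|^2+\tfrac12\mathcal I(V)\le\exp\big(-2qa\Gamma(1-35s)\big)\|V\|^2.$$

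**Proof** By (13) we may assume that $s<1/35$. Consider a tensor product of eigenvectors of $a\widehat H_{xy}$, with eigenvalues $b_r\in[0,\frac12]$ of sum $b\le apS$. On it, $F_{xy}$ acts as the scalar $\zeta=\prod_r(1-b_r)^{z_r}$, and

$$1-|\zeta|^2\ge1-e^{-2qb}\ge2qb(1-s),\qquad |1-\zeta|^2\le(2|z|b)^2\le4|z|sb.$$

It follows that

$$\mathcal J\ge2qa(1-s)\mathcal B,\qquad \mathsf E\|(I-F_{XY})V_X\|^2\le4|z|sa\,\mathcal B.$$

The second bound also holds for $\mathsf E\|(I-F_{YY})V_Y\|^2$, because $\widehat H_{yy}=U\le\widehat H_{yx}$.

Under Markovian sampling, write

$$V_X-V_Y=(F_{XY}V_X-F_{YY}V_Y)+(I-F_{XY})V_X-(I-F_{YY})V_Y.$$

With (14) this gives $\mathcal W\le3\mathcal I+12|z|sa\mathcal B$. Hence $2pS\mathcal W\le6pS\mathcal I+24s^2\mathcal B$, and Lemma 2.2 yields

$$\sqrt\Gamma\,\|V\|\le(1+5s)\sqrt{\mathcal B}+\sqrt{6pS\mathcal I}. \tag{15}$$

Under split sampling (15) is immediate, since $\mathcal B=\langle V,H^{(p)}V\rangle\ge\Gamma\|V\|^2$.

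Multiply (15) by $\sqrt{2qa}$ and apply the Cauchy–Schwarz inequality:

$$2qa\Gamma\|V\|^2\le\Big(\frac{(1+5s)^2}{1-s}+24s\Big)\big(\mathcal J+\tfrac12\mathcal I\big)\le\frac{\mathcal J+\frac12\mathcal I}{1-35s}.$$

The lemma now follows from (13). ∎

Reversibility provides a bound in the opposite direction. We regard $\wedge^j\mathcal H$ as a subspace of $\mathcal H^{\otimes j}$, with wedge products of orthonormal vectors normalized to have unit length.

**Lemma 2.4** *Suppose that $A_{xy}\ge0$ for all $x,y$. Let $\omega$ be the wedge product of $j$ distinct vectors $v_i$, whose eigenvalues have sum $\Gamma\le1/a$. Then*

$$\mathsf E\langle\omega,\wedge^j\Phi_{0,n}\,\omega\rangle\ge(1-a\Gamma)^n.$$

**Proof** Take $F_{xy}=A_{xy}^{\otimes j}$. We claim that $T$ is self-adjoint and non-negative. This is clear for split sampling. For Markovian sampling,

$$\langle V',TV\rangle=\sum_{x,y}w_{xy}\langle V'_y,F_{xy}V_x\rangle,$$

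which is Hermitian because $w$ and $F$ are symmetric in $x,y$. Since $0\le F_{xy}\le F_{xx}=F_{yy}$,

$$2|\langle V_y,F_{xy}V_x\rangle|\le\langle V_x,F_{xx}V_x\rangle+\langle V_y,F_{yy}V_y\rangle.$$

By laziness the diagonal terms of $\langle V,TV\rangle$ dominate the others, proving the claim.

Jensen's inequality now gives $\langle\omega,T^n\omega\rangle\ge\langle\omega,T\omega\rangle^n$. Finally, $F_{xy}\ge I-a\widehat H_{xy}^{(j)}$, so that $\langle\omega,T\omega\rangle\ge1-a\Gamma$. ∎

### 2.3 Proof of Proposition 2.1

*Part (i).* We use Theorem 3.2 of Sutter, Berta and Tomamichel [15]. For positive definite matrices $B_t$ and $0<r<1$, it states that

$$\log\Big\|\,\Big|\prod_tB_t^{\,r}\Big|^{1/r}\Big\|_{\rm HS}\le\int\beta_r(u)\log\Big\|\prod_tB_t^{1+\mathrm iu}\Big\|_{\rm HS}du,$$

where the norm is the Hilbert–Schmidt norm and $\beta_r$ is the probability density

$$\beta_r(u)=\frac{\sin\pi r}{2r(\cosh\pi u+\cos\pi r)}.$$

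(In this paragraph $\pi$ is the usual constant.) For $|u|\ge1$ we have $\beta_r(u)\le4e^{-\pi|u|}$, and hence $\int\beta_r(u)|1+\mathrm iu|\,du\le\sqrt2+8e^{-\pi}/\pi^2<\frac32$.

Take $r=1/q$ and $B_t=\wedge^jA(t)^q$. Put $z=q(1+\mathrm iu)$ and $\Psi_u=\wedge^j\big(A(m-1)^z\cdots A(0)^z\big)$. The theorem, followed by Hölder's inequality, gives

$$\log\mathsf E\|{\wedge^j}\Phi_{0,m}\|^{2q}\le\int\beta_r(u)\log\mathsf E\|\Psi_u\|_{\rm HS}^2\,du. \tag{16}$$

Let $F_{xy}=(A_{xy}^z)^{\otimes j}\otimes(A_{xy}^{\bar z})^{\otimes j}$. These operators preserve $\wedge^j\mathcal H\otimes\wedge^j\mathcal H$, on which $R^{(2j)}\ge2\Gamma_j$ because $j\le k+1$. Let $\iota=\sum_\alpha f_\alpha\otimes f_\alpha$ for a real orthonormal basis $\{f_\alpha\}$ of $\wedge^j\mathcal H$, so that $\|\iota\|^2\le N^j$. By Lemma 2.3,

$$\mathsf E\|\Psi_u\|_{\rm HS}^2=\langle\iota,T^m\iota\rangle\le N^j\exp\big(-2qam\Gamma_j(1-70|z|ajS)\big).$$

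Substitution in (16) proves (8).

*Part (ii).* Since $\Delta\le\gamma_{k+1}\le S$, condition (9) with $C$ large implies that $\ell\ge1$ and

$$akS\le6/C,\qquad k^3\ell\,a^2nS\gamma_{k+1}\le36/C.$$

*Step 1: Upper bounds.* Let $\mathcal G$ be the event that

$$\|{\wedge^j}\Phi_{t,n}\|\le e^{1-a(n-t)\Gamma_j} \tag{17}$$

holds for $j=k$ and all $0\le t\le n$, and also for $j=k\pm1$ and $t=0$. The cases $j=0$ and $t=n$ are trivial.

Apply (8) with $q=4k\ell$. For large $C$ the last term in its exponent is at most $q$. By stationarity and Markov's inequality, each instance of (17) fails with probability at most $N^{2k}e^{-q}\le e^{-2\ell}$. Thus $\mathsf P(\mathcal G^c)\le3e^{-\ell}$.

*Step 2: Conditional means.* Take $F_{xy}=A_{xy}^{\otimes k}$, and put

$$\omega=v_1\wedge\dots\wedge v_k,\quad V^t=T^t\omega,\quad \rho=e^{-a\Gamma_k(1-35akS)},\quad \delta=36a^2nkS\Gamma_k.$$

Iterating Lemma 2.3 with $z=1$ gives

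$$\rho^{-2n}\|V^n\|^2+\tfrac12\sum_{t<n}\rho^{-2(t+1)}\mathcal I(V^t)\le1.$$

Lemma 2.4 gives $\rho^{-n}\langle\omega,V^n\rangle\ge e^{-\delta}$, because $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$ and $\Gamma_k\le kS$. Together these imply

$$\|\rho^{-n}V^n-\omega\|^2+\tfrac12\sum_{t<n}\rho^{-2(t+1)}\mathcal I(V^t)\le2-2e^{-\delta}\le2\delta. \tag{18}$$

*Step 3: Fluctuations.* Let $D_t=F(t)V^t_{X(t)}-V^{t+1}_{X(t+1)}$, where the state subscripts are ignored under split sampling. Then $\mathsf E\|D_t\|^2=\mathcal I(V^t)$, and

$$\wedge^k\Phi_{0,n}\,\omega-V^n_{X(n)}=\sum_{t<n}\wedge^k\Phi_{t+1,n}\,D_t.$$

Given the data from time $t+1$ onward, $D_t$ has mean zero. This follows from the Markov property or from independence, according to the scheme.

Multiply the $t$th summand by the indicator of $\|{\wedge^k}\Phi_{t+1,n}\|\le e\rho^{n-t-1}$. The indicator depends only on those later data, so the modified summands are orthogonal in mean square. On $\mathcal G$ every indicator equals one. Writing $Z=\|\rho^{-n}{\wedge^k}\Phi_{0,n}\,\omega-\omega\|$, we obtain from (18)

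$$\mathsf E[Z^2\mathbf 1_{\mathcal G}]\le2(4e^2\delta+2\delta)\le64\delta. \tag{19}$$

*Step 4: The initial condition.* Write $\Phi=\Phi_{0,n}$, with singular values $\sigma_1\ge\dots\ge\sigma_N>0$. On $\mathcal G\cap\{Z\le\frac12\}$ we have $\|{\wedge^k}\Phi\|\ge\frac12e^{-an\Gamma_k}$, and therefore

$$\eta:=\frac{\sigma_{k+1}}{\sigma_k}=\frac{\|{\wedge^{k+1}}\Phi\|\,\|{\wedge^{k-1}}\Phi\|}{\|{\wedge^k}\Phi\|^2}\le4e^{2-an\Delta}=4e^{2-6\ell}.$$

Let $\mathcal L$ be the span of the first $k$ left singular vectors of $\Phi$. The second singular value of $\wedge^k\Phi$ is $\eta\|{\wedge^k}\Phi\|\le e\eta\rho^n$. Hence $\omega$ is within $Z+e\eta$ of the line $\wedge^k\mathcal L$. Its squared distance from this line is $1-\prod_i\cos^2\theta_i$, where the $\theta_i$ are the principal angles between $\mathcal L$ and $\mathcal M_k$. Thus

$$d(\mathcal L,\mathcal M_k)\le Z+e\eta.$$

In the basis of right singular vectors, $G(0)$ has i.i.d. standard normal entries. Let $\Omega_1$ consist of its first $k$ rows and $\Omega_2$ of the rest. In the left singular basis, the span of $\Phi G(0)$ is the graph over $\mathcal L$ of a map of norm at most $\eta\|\Omega_2\|\|\Omega_1^{-1}\|$. This number therefore bounds $d(\operatorname{span}G(n),\mathcal L)$.

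Markov's inequality gives $\mathsf P\{\|\Omega_2\|>e^{2\ell}\}\le e^{-\ell}$. Each row of $\Omega_1^{-1}$ has length distributed as $1/|N(0,1)|$, so $\mathsf P\{\|\Omega_1^{-1}\|>e^{3\ell}\}\le e^{-\ell}$. Outside an event of probability $5e^{-\ell}$ containing $\mathcal G^c$, we conclude that

$$\operatorname{err}(n)^{1/2}\le2Z+O(e^{-\ell}).$$

The factor 2 covers the case $Z>\frac12$. Since $\delta\le36^2k^2\ell^2\gamma_kS/(\Delta^2n)$, the bound (10) follows from (19). ∎

## 3 Graph Clustering & Gossip

The clustering method of [3] uses the leading eigenvectors of the weight matrix $w$. It is covered by Proposition 2.1 with $\Xi=I$ and $U=\pi_{\max}I-\Pi$, for which $H=\pi_{\max}I-w$.

For normalized cuts we take $\Xi=\Pi$ and $U=0$, so that $H=I-P$ and (6) becomes (2). This choice is in force in the rest of this section and in the next. With $t_{\rm rel}=1/\gamma_2$, we have

$$t_{\rm rel}\le t_{\rm hit}\le2t_{\rm rel}/\pi_{\min}. \tag{20}$$

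The first inequality follows from (12). The second follows from the commute time formula [1, Ch. 3]:

$$\mathsf E_x[\tau_y]+\mathsf E_y[\tau_x]=\sum_{j\ge2}\frac{(v_j(x)-v_j(y))^2}{\gamma_j}\le t_{\rm rel}\Big(\frac1{\pi(x)}+\frac1{\pi(y)}\Big).$$

If $\pi$ is uniform and $a=\pi_{\min}$, then (2) replaces two values by their average. Under split sampling this is randomized gossip [4]. The next result shows that when a single random walk chooses the edges, the exponential rate changes by at most an absolute factor, whatever the graph.

**Proposition 3.1** *Let $0<a\le\pi_{\min}$. Under either sampling scheme, for every $g$ with $\pi(g)=0$,*

$$\mathsf E\|\Phi_{0,n}g\|^2\le\sqrt N\,e^{-a\gamma_2n/52}\|g\|^2.$$

*For $g=v_2$ the left side is at least $(1-a\gamma_2)^{2n}$.*

**Proof** We have $0\le A_{xy}\le I$, so the lower bound follows from Lemma 2.4.

Let $F_{xy}=A_{xy}\otimes A_{xy}$ act on the invariant subspace $1^\perp\otimes1^\perp$. If $b_1,b_2\in[0,1]$ and $\zeta=(1-b_1)(1-b_2)$, then $1-\zeta^2$ is at least $(b_1+b_2)/2$ and at least $(1-\zeta)^2$. The first bound gives $\mathcal B\le2\mathcal J/a$. Since $F_{yy}=I$, the second and (14) give $\mathcal W\le2\mathcal I+\mathcal J$. Under split sampling $\mathcal W=0$.

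Apply Lemma 2.2 with $k=1$ and $p=2$. By (20), the Markovian value of $S$ is at most $3/\pi_{\min}\le3/a$. Hence

$$\gamma_2\|V\|^2\le\mathcal B+4S\mathcal W\le\frac{26}a(\mathcal I+\mathcal J).$$

By (13), $\|T\|\le e^{-a\gamma_2/52}$. Finally, $\mathsf E\|\Phi_{0,n}g\|^2=\langle\iota,T^n(g\otimes\bar g)\rangle$ with $\iota=\sum_{j\ge2}v_j\otimes v_j$. ∎

## 4 Slow Modes of a Markov Chain

Write $\kappa=\gamma_{k+1}/\Delta$. The quantity $\gamma_{k+1}S/\Delta^2$ in (9) equals $\kappa^2n_*$, where

$$n_*=\frac1{\pi_{\min}\gamma_{k+1}}\quad\text{(split)},\qquad n_*=\frac1{\pi_{\min}\gamma_{k+1}}+t_{\rm hit}\quad\text{(Markovian)}. \tag{21}$$

Thus mean-square error $\varepsilon$ is attained with $O(k^3\kappa^2n_*/\varepsilon)$ samples, up to logarithmic factors. For $k=2$, (20) gives $\gamma_2S\le3\gamma_3/\pi_{\min}$, which proves (3) under condition (9).

Neither term in (21) can be removed.

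**Proposition 4.1**

(i) The first term: *For each $k$ there is $c_k>0$ with the following property. For every chain, either sampling scheme, and every gain $0<a\le\pi_{\min}$, the algorithm (2) has $\mathsf E[\operatorname{err}(n)]\ge c_k$ whenever $n\le c_k/(\pi_{\min}\gamma_{k+1})$.*

(ii) The second term: *For each $\tau\ge16$ there are two chains on four states with uniform $\pi$, $t_{\rm hit}=\tau$, $\gamma_4=\frac12$ and $\gamma_3\le\frac14$, with the following property. Any estimator of $\mathcal M_3$ from a stationary trajectory of $n\le\tau/6$ steps has mean-square error at least $3/128$ for one of the two.*

**Proof** (i) Lemma 2.4 and $\|\Phi_{0,n}\|\le1$ give $\mathsf E\|\Phi_{0,n}^*v_j-v_j\|^2\le2an\gamma_{k+1}$ for $j\le k+1$. Let $g$ be the first column of $G(0)$. Each $y_j=\langle v_j,\Phi_{0,n}g\rangle$ then differs from $\langle v_j,g\rangle$ by at most $2an\gamma_{k+1}$ in mean square, and the latter variables are i.i.d. standard normal. Moreover,

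$$\operatorname{err}(n)\ge\frac{y_{k+1}^2}{y_1^2+\dots+y_{k+1}^2}.$$

The right side is bounded and continuous away from the origin, and has mean $1/(k+1)$ for a standard normal vector. Its mean therefore exceeds $1/(2k+2)$ when $an\gamma_{k+1}$ is below a constant depending only on $k$.

(ii) Let $\epsilon=8/\tau$ and

$$P=\tfrac12I+\tfrac{1-\epsilon}2Q+\tfrac\epsilon2\,1\otimes\pi,$$

where $Q$ averages over the blocks of the partition $\{1\},\{2\},\{3,4\}$ or of the partition $\{1\},\{2,3\},\{4\}$. The eigenvalues of $I-P$ are $0,\epsilon/2,\epsilon/2,1/2$, and $t_{\rm hit}=8/\epsilon$.

The two spaces $\mathcal M_3$ are $(e_3-e_4)^\perp$ and $(e_2-e_3)^\perp$, at distance $\sqrt3/2$. Under both chains the trajectory stays at state 1 with probability $\frac14(1-3/\tau)^n\ge\frac18$. On that trajectory the two squared errors of any estimate sum to at least $3/8$. ∎

In particular, let $k=2$ and consider any family of chains for which $\gamma_3/\gamma_2$ is bounded away from $1$ and $\infty$. Among gains up to $\pi_{\min}$, the number of samples that (2) needs for a small fixed error is $t_{\rm rel}/\pi_{\min}$, up to logarithms, *under both schemes*.

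An attraction of the Markovian algorithm in [3] is that it needs no model. The update (2) uses $\pi$, but an estimate from the same trajectory suffices.

**Proposition 4.2** *Observe $3n$ steps of the stationary chain, and let $\hat\pi$ be the empirical law of the first $n$ states. Run (6) on the last $n$ steps with $\Xi=\operatorname{diag}(\hat\pi)$, $U=0$ and $a=12\ell/(n\Delta)$, returning any subspace if $\hat\pi$ has a zero entry. Then Proposition 2.1 (ii) holds for the output, with a larger absolute constant $C$. The error, the eigenvalues and $S$ all refer to the true matrix $I-P$ in $L^2(\pi)$.*

**Proof** We first derive a Chernoff bound for the occupation times:

$$\mathsf P\{|\hat\pi(i)/\pi(i)-1|>\epsilon\}\le2\exp\big(-n\epsilon^2/(128t_{\rm hit})\big),\qquad0<\epsilon\le1. \tag{22}$$

Put $\theta=\pm\epsilon/(64\pi(i)t_{\rm hit})$ and $u=(1-e^{-\theta})\pi(i)$. Kac's formula gives $1/\pi(i)\le2t_{\rm hit}$. Hence $|\theta|\le1$ and $|u|\le2|\theta|\pi(i)\le1/(4t_{\rm hit})$.

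Since $P$ is positive semidefinite, $\mathsf E[e^{\theta n\hat\pi(i)}]\le\lambda^n$, where $\lambda$ is the top eigenvalue of $\operatorname{diag}(e^{\theta\mathbf 1_i})P$:

$$\lambda=\max_{\pi(h^2)=1}\frac{1-\mathcal D(h)}{1-uh(i)^2}.$$

By (12), $\big||h(i)|-1\big|\le\sqrt{t_{\rm hit}\mathcal D(h)}$. Consequently $uh(i)^2\le b+\mathcal D(h)/2$, where $b=u+4u^2t_{\rm hit}\in[-\frac12,\frac12]$. It follows that $\lambda\le1/(1-b)$, and so $\log\lambda\le\theta\pi(i)+32\theta^2\pi(i)^2t_{\rm hit}$. Markov's inequality gives (22).

Take $\epsilon^2=256\ell t_{\rm hit}/n$, so that $\epsilon\le1/(8\kappa)$ by (9). With probability at least $1-2e^{-\ell}$, all the ratios $\hat\pi(i)/\pi(i)$ lie within $\epsilon$ of one. We work on this event.

Given the first $n$ states, the law of $X(2n)$ is within $\pi_{\min}^{-1/2}e^{-n\gamma_2}$ of $\pi$ in total variation [6]. This is at most $e^{-\ell}$, by (9) and (20). At this cost we may treat the last block as stationary and independent of $\hat\pi$.

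By the min-max principle, the eigenvalues $\hat\gamma_j$ of $\Xi^{-1}(\Pi-w)$ lie between $\gamma_j/(1+\epsilon)$ and $\gamma_j/(1-\epsilon)$. The new gap is therefore in $[\Delta/2,3\Delta/2]$, and $S$ at most doubles. Proposition 2.1 (ii) applies to this matrix, with $\ell$ replaced by a number in $[\ell,3\ell]$. The norms defined by $\Xi$ and $\Pi$ agree within a factor of two.

It remains to compare the eigenspaces. An eigenvector $\hat v$ with eigenvalue $\hat\gamma\le\hat\gamma_k$ satisfies

$$(I-P-\hat\gamma I)\hat v=\hat\gamma(\Pi^{-1}\Xi-I)\hat v.$$

Its component orthogonal to $\mathcal M_k$ thus has norm at most $2\epsilon\gamma_k\|\hat v\|/\Delta$. The squared distance between the two eigenspaces is $O(k\ell\gamma_k^2t_{\rm hit}/(\Delta^2n))$. This is absorbed in (10), because $\gamma_kt_{\rm hit}\le S$. ∎

## 5 Risk-Sensitive Cost

For a cost function $c\colon\mathsf X\to\mathbb R$, let $P_\theta(x,y)=e^{\theta c(x)}P(x,y)$. The risk-sensitive cost is the logarithm of its Perron–Frobenius eigenvalue. We estimate the corresponding eigenvector $h_\theta$, assuming that $\pi$ is known.

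Adding a constant to $c$ does not change $h_\theta$, so we may suppose that $\max_x\theta c(x)=0$. Following [3], take $\xi_x=e^{-\theta c(x)}\pi(x)$. With $U=I-\operatorname{diag}(e^{\theta c})$ we have $H=I-P_\theta$, and $\mathcal M_1$ is spanned by $h_\theta$.

Put $\vartheta=|\theta|(\max c-\min c)$, and let $t_{\rm rel}$ still denote the relaxation time of $P$. Then $\|U\|\le\vartheta$ and $\Xi\ge\Pi$. The min-max principle gives $\gamma_1\le\vartheta$ and $\gamma_2\le\vartheta+1/t_{\rm rel}$. By (20), Markovian sampling with $k=1$ has

$$S\le3/\pi_{\min}+2\vartheta t_{\rm hit}.$$

Under the conditions of Proposition 2.1 (ii) it follows that

$$\mathsf E[\operatorname{err}(n)]=O\Big(\frac{\vartheta(\pi_{\min}^{-1}+\vartheta t_{\rm hit})\ell^2}{\Delta^2n}+e^{-\ell}\Big).$$

If $\vartheta t_{\rm rel}\le1$, then $S$ lies between $1/(e\pi_{\min})$ and $7/\pi_{\min}$ for both schemes. In this range the two guarantees agree up to an absolute constant.

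## 6 Example

Consider the finite-buffer queue of [3] with $N$ states and equal arrival and service rates, made lazy so that $P(x,y)=\frac14$ for adjacent states. The law $\pi$ is uniform. The non-constant eigenvectors are $v_{j+1}(x)=\sqrt2\cos(j\phi_x)$ for equally spaced angles $\phi_x$. For $k=2$,

$$\gamma_2\asymp\gamma_3\asymp\Delta\asymp N^{-2},\qquad t_{\rm hit}\asymp N^2,\qquad S\asymp N.$$

A trajectory of length $n\ge C'N^3\ell^3$, with $C'$ absolute, gives error $O(N^3\ell^2/n)$. By Proposition 4.1 (i), split sampling with gain at most $\pi_{\min}$ also needs order $N^3$ samples. Collecting that many by keeping one transition per mixing time would take order $N^5$ steps. The variance parameter $\nu=\|\mathsf E(\widehat H_{XY}-H)^2\|$ is of order $N$, so formal substitution in (1) gives $N^7/n$.

At the smallest admissible $n$ our gain is of order $1/(N\ell^2)$. The requirement in [10], that the gain times the sample norm times the mixing time be small, would restrict it to order $N^{-3}$.

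The example also explains the choice of sample. For the matrix $\widehat P=\Pi^{-1}e_xe_y^{\rm T}$ used in [3], the noise that moves $v_2$ toward $v_3$ is

$$\langle v_3,\widehat Pv_2\rangle=v_3(x)v_2(y).$$

Under split sampling its variance is at most 4. Along a trajectory it equals $(1-\gamma_2)(v_2(x)+v_4(x))/\sqrt2$ plus a bounded martingale difference, so its asymptotic variance is of order $N^2$. This is consistent with the slowdown reported in [3], although it is not itself a lower bound for that algorithm. For the sample (5) the corresponding noise is $\frac12(v_3(x)-v_3(y))(v_2(x)-v_2(y))$, which is uniformly $O(N^{-2})$.

## 7 Conclusions

When Oja's algorithm averages across the edges of a reversible chain, its sample size guarantee along one trajectory differs from that for split sampling by an additive hitting time term. The reason is Lemma 2.2: each coordinate is averaged only when the chain is at it or next to it, so the analysis never has to wait for the chain to mix.

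We have not optimized the logarithmic factors or the powers of $k$, and the lower bounds concern fixed accuracy. Decreasing gains, the normalized recursion of [3] in place of orthonormalization, and non-reversible chains are not treated here.
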